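# A Sharp Bandwidth Threshold for the Complexity of the Fixed-Point Minimum Error Entropy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fixed-point minimum error entropy (MEE) algorithm for linear regression converges quickly to a unique solution when the kernel bandwidth is large, but the known conditions are loose. We determine how far they can be improved. Suppose that the iteration maps a ball into itself, and let $\Delta$ be the largest difference between two errors on that ball. If the bandwidth exceeds $\Delta/\sqrt2$, the algorithm converges linearly. If the constant $1/\sqrt2$ is lowered by any fixed amount, the algorithm can imitate gradient ascent on an arbitrary polynomial of fixed degree. Finding a fixed point in the ball, by any method, then becomes CLS-complete, and predicting the limit of the iteration becomes PSPACE-hard. With no ball, locating any fixed point to within a constant multiple of the bandwidth is CLS-hard, even for binary inputs. Moreover, unless P = NP, every efficiently computable bandwidth that guarantees a unique solution is exponentially too large on some data.

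**Keywords:** information theoretic learning (ITL); minimum error entropy (MEE) criterion; fixed-point algorithm; computational complexity

**MSC Codes:** 62B10; 68Q17

## 1. Introduction

Information theoretic learning (ITL) trains adaptive systems with entropies estimated directly from samples [1]. Its basic supervised criterion is the minimum error entropy (MEE), which minimizes a Parzen estimate of Renyi's quadratic entropy of the error [2]. The criterion is widely used with non-Gaussian noise, and its statistical behavior depends strongly on the kernel bandwidth [3].

Even for a linear model, the MEE solution must be computed iteratively. Gradient descent converges for a suitable step-size and a large bandwidth [4]. The fixed-point algorithm of [5] needs no step-size and is usually faster. Zhang, Chen, Liu, Yuan and Principe [6] analyzed it in two steps: above one bandwidth the iteration maps a ball into itself, and above a second it is also a contraction. The same argument is used for correntropy [7] and for MEE Kalman filters [8]. The authors of [6] observed that their bandwidth can be far larger than necessary, and left the derivation of a tighter condition open.

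A self-mapped ball already contains a fixed point, so the underlying issue is when that point can be computed. Global minimization of a bounded regression loss is NP-hard [9], but this says nothing about finding an arbitrary fixed point. For the k-means iteration, exponential running time [10] and PSPACE-hardness [11] are known. For continuous problems the relevant class is CLS [12]. Its complete problems include finding a point where gradient descent stops [13] and finding a Karush–Kuhn–Tucker (KKT) point of a quadratic program [14]. Under cryptographic assumptions they have no polynomial-time algorithm [15]. We know of no such results for MEE. A reduction must overcome the rigid form of the objective, in which every pair of samples interacts through the same Gaussian with the same weight.

The goal of this paper is to settle these questions in the worst case. We give a condition that contains that of [6] (Theorem 1), and show that no efficiently computable condition is close to necessary (Theorem 2). We then find the exact ratio of bandwidth to error range at which the problem changes from easy to hard (Theorems 3–5). Finally, we show that hardness does not depend on the restriction to a ball (Theorem 6). Section 2 recalls the algorithm. Section 3 treats convergence conditions, and Section 4 treats complexity. Section 5 gives an example, and Section 6 concludes.

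## 2. Fixed-Point MEE Algorithm

Given samples $(X(i),d(i))\in\mathbb R^m\times\mathbb R$, $i=1,\dots,N$, and a weight vector $W=[w_1,\dots,w_m]^T$, the errors are $e(i)=d(i)-W^TX(i)$. Write $e_{ij}=e(i)-e(j)$, and define $X_{ij}$ and $d_{ij}$ likewise. We assume that $\mathbf S=\sum_{i<j}X_{ij}X_{ij}^T$ is positive definite, and write $\|W\|_{\mathbf S}^2=W^T\mathbf SW$.

Let $\sigma$ be the kernel bandwidth, $h=\sigma\sqrt2$, and $\kappa(t)=e^{-t^2/2}$. The MEE criterion maximizes the quadratic information potential, which up to constants is

$$V(W)=\sum_{i<j}\kappa(e_{ij}/h).\tag{1}$$

With $\mathbf R(W)=\sum_{i<j}\kappa(e_{ij}/h)X_{ij}X_{ij}^T$, the algorithm of [5,6] is $W_{k+1}=f(W_k)$, where

$$f(W)=\mathbf R^{-1}\sum_{i<j}\kappa(e_{ij}/h)\,d_{ij}X_{ij}=W+h^2\mathbf R^{-1}\nabla V(W).\tag{2}$$

Its fixed points are the critical points of $V$. We need three standard facts.

First, convexity of the exponential gives $\kappa(t)\ge\kappa(s)\,[1-(t^2-s^2)/2]$. As in half-quadratic optimization [16], summing over pairs yields

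$$V(f(W))-V(W)\ \ge\ \frac{\|f(W)-W\|_{\mathbf R}^2}{2h^2}=\frac{h^2}{2}\nabla V^T\mathbf R^{-1}\nabla V.\tag{3}$$

Second, call $W$ an *elemental fit* if $e_{ij}=0$ for $m$ pairs with linearly independent $X_{ij}$. A least squares solution with positive weights is a convex combination of the elemental fits [17]. Hence $f$ maps $\mathbb R^m$ into their convex hull $\mathcal H$.

Third, $\mathbf R$ has bounded condition number on $\mathcal H$. By (3), the gain in $V$ at each step is therefore at least a constant times $\|\nabla V(W_k)\|\,\|W_{k+1}-W_k\|$, and it is zero only if $W_{k+1}=W_k$. For analytic $V$, a bounded sequence with these properties converges [18].

Thus, in exact arithmetic, every orbit converges to some fixed point. What remains to be decided is whether that point is unique and how hard it is to find.

## 3. Convergence of the Fixed-Point MEE

For a compact convex set $\Omega$ of weight vectors, put

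$$\rho_{ij}=\max_{W\in\Omega}\frac{|e_{ij}|}{h},\qquad \rho=\max_{i<j}\rho_{ij},\qquad \omega(r)=\min_{|t|\le r}(1-t^2)\kappa(t).$$

Thus $\rho=\Delta/(\sigma\sqrt2)$, where $\Delta$ is the largest error range on $\Omega$. The positive half of the threshold is a short concavity argument.

**Theorem 1.** *Suppose that $f(\Omega)\subset\Omega$ and that, for some $\lambda>0$,*

$$\sum_{i<j}\omega(\rho_{ij})X_{ij}X_{ij}^T\succeq\lambda\mathbf S.\tag{4}$$

*Then $f$ has a unique fixed point $W^\circ$ in $\Omega$, and for every $W_0\in\Omega$,*

$$\|W_k-W^\circ\|_{\mathbf S}^2\le\lambda^{-1}(1-\lambda)^k\,\|W_0-W^\circ\|_{\mathbf S}^2.\tag{5}$$

*If $\rho<1$, that is, $\sigma>\Delta/\sqrt2$, then (4) holds with $\lambda=(1-\rho^2)\kappa(\rho)$.*

**Proof.** Since $-\kappa''(t)=(1-t^2)\kappa(t)$, we have $\lambda\mathbf S\preceq-h^2\nabla^2V\preceq\mathbf S$ on $\Omega$. The limit of an orbit in $\Omega$ is a critical point $W^\circ$, and by strict concavity it is the only one. The gap $g(W)=V(W^\circ)-V(W)$ satisfies

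$$\lambda\|W-W^\circ\|_{\mathbf S}^2\le2h^2g(W)\le\|W-W^\circ\|_{\mathbf S}^2,\qquad g(W)\le\frac{h^2}{2\lambda}\nabla V^T\mathbf S^{-1}\nabla V.$$

As $\mathbf R\preceq\mathbf S$, inequality (3) gives $g(f(W))\le(1-\lambda)g(W)$, and (5) follows. The last assertion holds because $(1-t^2)\kappa(t)$ decreases on $[0,1]$. □

Theorem 1 contains the convergence result of [6]. On the ball $\|W\|_1\le\beta$ we have $h\rho_{ij}=|d_{ij}|+\beta\|X_{ij}\|_\infty$, and the contraction condition of [6, Theorem 2] implies

$$\sum_{i<j}\rho_{ij}^2\|X_{ij}\|_2^2<\lambda_{\min}\Big[\sum_{i<j}\kappa(\rho_{ij})X_{ij}X_{ij}^T\Big].$$

This gives (4), because $\omega(r)\ge\kappa(r)-r^2$.

One would like a computable condition that is also nearly necessary. Let $\sigma_c$ be the infimum of those $s$ such that, for every $\sigma>s$, all orbits converge to the same point. Data are from now on rational and written in binary. The next proof perturbs a degenerate instance, as Khachiyan [19] did for extremal determinants.

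**Theorem 2.** *For every polynomial $p$, it is NP-hard to distinguish data with $\sigma_c\le\sqrt2$ from data with $\sigma_c\ge2^{p(N)}$.*

**Proof.** We reduce from PARTITION, which asks whether positive integers $a_3,\dots,a_N$ with even sum $2T$ have a subset with sum $T$. Take an integer $H\ge\max\{N,2^{p(N)+1}\}$, and put

$$r=\frac1{8T},\qquad\eta=\frac{r}{8NH^2},\qquad\xi=(-T+\eta,\,-T-\eta,\,a_3,\dots,a_N).$$

Let $m=N-2$, $X(1)=[a_3,\dots,a_N]^T/(T-\eta)$ and $X(2)=0$. Let $X(3),\dots,X(N)$ be the unit vectors. Set $d(1)=1/\xi_1$ and all other $d(i)=0$. Then $\sum_i\xi_i=0$, and up to a common shift the possible error vectors are exactly the solutions of

$$\sum_i\xi_i\,e(i)=1.\tag{6}$$

The pairs defining an elemental fit form a forest with $N-2$ edges, which has two components $I$ and $I^c$. The errors are constant on each component. By (6), their range is $1/|\xi(I)|$, where $\xi(I)=\sum_{i\in I}\xi_i\ne0$.

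If there is no partition, every nonzero $|\xi(I)|$ is at least $1/2$. The error range on $\mathcal H$ is then at most 2, and Theorem 1 with $\Omega=\mathcal H$ gives $\sigma_c\le\sqrt2$.

If there is a partition, some $I$ has $\xi(I)=\eta$. We exhibit two fixed points for $h=H$. The fit that separates sample 3 from the others has error range at most 1. Its orbit therefore ends at a fixed point with $V>\binom N2-\frac12$.

Now let $U$ be the polytope on which $|e_{ij}|\le r$ for all pairs inside $I$ or inside $I^c$, and let $n_0<\binom N2$ be the number of these pairs. Since $\|\xi\|_1=4T$, equation (6) shows that $U$ is bounded and that all other pairs have $|e_{ij}|\ge1/(2\eta)$ on $U$. Using $\kappa(t)\le2/t^2$, those other pairs contribute at most $r^2/(8H^2)$ to $V$.

The $n_0$ inner pairs contribute $n_0$ at the fit that is constant on $I$ and on $I^c$. On the boundary of $U$ they contribute at most $n_0-r^2/(4H^2)$. So $V$ has an interior maximum on $U$, with value below $\binom N2-\frac12$. This is a second fixed point, and $\sigma_c\ge H/\sqrt2$. □

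The same conclusion holds for conditions stated on a ball, since the ball may be chosen to contain $\mathcal H$.

## 4. Complexity of the Fixed-Point MEE

We now show that the algorithm can behave arbitrarily as soon as $\rho$ is allowed to exceed 1.

**Theorem 3.** *Fix $c>1$ and an integer $D\ge3$. Given a rational polynomial $G$ on $\mathbb R^m$ of degree at most $D$ and a rational $\delta\in(0,1)$, one can compute in polynomial time a data set with $h=1$ and a rational $\mu\in(0,\delta]$ with the following properties. The sample size is polynomial in $m$, and on $\Omega=[-1,1]^m$ we have $\rho\le c$ and*

$$\|f(W)-W-\mu\nabla G(W)\|_\infty\le\mu\delta.\tag{7}$$

**Proof.** After rescaling $G$, $\delta$ and $\mu$, we may assume that the absolute values of the coefficients of $G$ sum to at most 1. Fix a rational $c'\in(1,c)$.

*Step 1: a flat block.* Let $H_l$ be the monic Hermite polynomials, so that $\kappa(b-at)=\kappa(b)\sum_lH_l(b)(at)^l/l!$. Define

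$$\gamma(a,b)=\kappa(b)\Big(a^2,\ aH_1(b),\ \frac{a^2H_2(b)}{2!},\ \dots,\ \frac{a^DH_D(b)}{D!}\Big),$$

with coordinates numbered $0,\dots,D$. Consider the nonnegative rational combinations of these vectors, with $a$ and $b\in[0,c']$ rational. We claim that their projections onto coordinates $1,\dots,D$ are dense in $\mathbb R^D$.

Otherwise, by separation, some $y\ne0$ satisfies $\sum_{l=1}^Dy_la^lH_l(b)\ge0$ for all real $a$ and all $b\in[0,c']$. Let $l$ be the largest index with $y_l\neq0$. Letting $a\to\pm\infty$ shows that $l$ is even and that $H_l$ does not change sign on $[0,c']$. For even $l$, however, $H_l(b)=H_l(0)(1-\frac l2b^2+\cdots)$. Its $l/2$ positive zeros $b_j$ are simple and therefore satisfy $\sum_jb_j^{-2}=l/2$, so one of them lies in $(0,1]$. Since $c'>1$, this is a contradiction.

Next, for $\theta\in\mathbb R^{D+1}$, let

$$\tilde J(\theta)=\gamma(\theta_0,0)+\sum_{j=1}^D\gamma(\theta_j,\tfrac12).$$

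Its Jacobian at $(1,1,2,\dots,D)$ is invertible. Indeed, $H_l(\frac12)\ne0$ because $H_l$ is monic with integer coefficients, so the last $D$ columns are independent by the Vandermonde determinant. The functional $\gamma_2+\frac38\gamma_0$ vanishes on these columns but not on the first.

Hence $\tilde J$ maps a neighborhood of that point diffeomorphically onto an open set. By the claim, some point of this set plus some nonnegative rational combination has the form $(r',0,\dots,0)$, with $r'>0$ rational. Clearing denominators gives a finite list of pairs $(a,b)$, with repetitions, which we call a *block*. Each $b$ is a rational number in $[0,c']$, and each $a$ is rational or is one of the $\theta_j$. The sum $J(\theta)$ of $\gamma(a,b)$ over the block satisfies

$$J(\theta^*)=(r,0,\dots,0)$$

at some $\theta^*$, where $r>0$ is rational and $J'(\theta^*)$ is invertible. The block depends only on $c$ and $D$.

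*Step 2: the data.* Let $\mathcal U=\{u\in\mathbb Z^m:1\le\|u\|_1\le D\}$. For each $u\in\mathcal U$, take a block with its own parameter vector $\theta^u$, and turn each pair $(a,b)$ into the sample $(X,d)=(au,b)$. Add $M$ copies of the sample $(0,0)$.

The polarization identity

$$w_{i_1}\cdots w_{i_l}=\frac1{l!}\sum_{\emptyset\ne E\subset\{1,\dots,l\}}(-1)^{l-|E|}\Big(\sum_{j\in E}w_{i_j}\Big)^l$$

assigns to any symmetric matrix $\mathbf A$ and polynomial $F$ of degree at most $D$ coefficient vectors $y^u\in\mathbb R^{D+1}$, linear in $(\mathbf A,F)$, such that

$$\mathbf A=\sum_uy^u_0\,uu^T,\qquad F(W)-F(0)=\sum_u\sum_{l=1}^Dy^u_l\,(u^TW)^l.$$

We represent in this form the matrix $\mathbf R(0)$ and the degree $D$ Taylor polynomial of $V$ at 0. Pairs consisting of an added sample and a block sample contribute $MJ(\theta^u)$. Pairs of block samples contribute vectors $C^u(\theta)$, which depend on all the parameters but not on $M$. When every $\theta^u$ is near $\theta^*$, the $C^u$ and their Lipschitz constants in the maximum norm are bounded by a polynomial in $m$.

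Let $\eta\in(0,1)$ be rational, and let $g^u$ be the coefficients of the pair $(0,\eta^DG(W/\eta))$. They are bounded uniformly in $\eta$. We solve

$$MJ(\theta^u)+C^u(\theta)=MJ(\theta^*)+g^u,\qquad u\in\mathcal U.\tag{8}$$

Fix an invertible rational matrix $\mathbf B$ and a maximum-norm ball about $\theta^*$ on which $\|\mathbf I-\mathbf BJ'\|_\infty\le1/4$. If $M$ is a large enough polynomial in $m$, the map

$$\theta^u\mapsto\theta^u-\mathbf B\big[J(\theta^u)-J(\theta^*)+(C^u(\theta)-g^u)/M\big]$$

has Lipschitz constant at most $1/2$ on the product of these balls. It also sends that product into the product of the balls of half the radius. Its fixed point solves (8). Iteration with rounding finds this point to accuracy $\eta^{D+1}$ in time polynomial in the input and $\log(1/\eta)$. We use the rounded parameters.

*Step 3: the iteration.* By the symmetry of $\mathcal U$, we have $Mr\sum_uuu^T=r_0\mathbf I$ with $r_0\ge r$ rational. For $\|W\|_\infty\le\eta$, equation (8) and Taylor's theorem give

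$$\mathbf R(W)=r_0\mathbf I+O(\eta),\qquad\nabla V(W)=\eta^{D-1}\nabla G(W/\eta)+O(\eta^D),$$

with constants polynomial in $m$. Multiply all inputs by $\eta$, which turns this small cube into $\Omega$. By (2),

$$f(W)-W=\mu\,[\nabla G(W)+O(\eta)],\qquad\mu=\eta^{D-2}/r_0,$$

and $\rho\le c'+O(\eta)$. Taking $\eta$ equal to $\delta$ divided by a large polynomial in $m$ completes the proof. □

To apply Theorem 3, let $P$ be a polynomial to be maximized on $[0,1]^m$. Call a point $x$ of this cube an *$\varepsilon$-KKT point* if each coordinate has at least one of three types:

- *low:* $x_a\le\varepsilon$ and $\partial_aP(x)\le\varepsilon$;
- *high:* $x_a\ge1-\varepsilon$ and $\partial_aP(x)\ge-\varepsilon$;
- *free:* $|\partial_aP(x)|\le\varepsilon$.

Fearnley, Goldberg, Hollender and Savani [14] proved that finding a KKT point ($\varepsilon=0$) of a quadratic $P$ is CLS-complete.

For quadratic $P$ and given types, the least feasible $\varepsilon\ge0$ is the value of a linear program. It is therefore either 0 or at least a computable $\varepsilon_0(P)>0$ of polynomial bit length. Consequently, the types of any $\varepsilon$-KKT point with $\varepsilon<\varepsilon_0(P)$ yield an exact KKT point in polynomial time.

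Let $\varphi(w)=(2+3w-w^3)/4$, applied coordinatewise. It maps $[-1,1]$ onto $[0,1]$, and $\varphi'(w)=\frac34(1-w^2)$.

**Lemma 1.** *Let $P$ have bounded degree, let $0<\varepsilon\le1/4$, and put $G(W)=P(\varphi(W))-\varepsilon^2\|W\|_2^2/2$. Apply Theorem 3 with $\delta\le\varepsilon^2/8$ so small that $\delta|\partial_a^2G|\le1$ on $\Omega$ for all $a$. Then $f(\Omega)\subset\Omega$. If $W\in\Omega$ and $\|f(W)-W\|_\infty\le\mu\delta$, then $x=\varphi(W)$ is an $\varepsilon$-KKT point of $P$.*

**Proof.** The function $w_a+\mu\partial_aG$ is nondecreasing in $w_a$ and equals $\pm(1-\mu\varepsilon^2)$ at $w_a=\pm1$. Together with (7), this gives $f(\Omega)\subset\Omega$.

For the second assertion, (7) gives $|\varphi'(w_a)\partial_aP-\varepsilon^2w_a|\le\varepsilon^2/4$. If $\partial_aP>\varepsilon$, then $w_a\ge-1/4$ and $\varphi'(w_a)\le5\varepsilon/4$. These inequalities force $w_a>0$ and $1-w_a\le2\varepsilon$. Hence $1-x_a\le(1-w_a)\varphi'(w_a)\le\varepsilon$. The case $\partial_aP<-\varepsilon$ is symmetric. □

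Define the problem $\mathrm{MEE}(c)$ as follows. The input is a data set and positive rationals $h,\beta,\tau$. It is promised that $f$ maps the ball $\Omega=\{\|W\|_\infty\le\beta\}$ into itself and that $\rho\le c$ on this ball. The task is to find $W\in\Omega$ with $\|f(W)-W\|_\infty\le\tau$.

**Theorem 4.** *For $c\le1$, $\mathrm{MEE}(c)$ is solvable in polynomial time. For every fixed $c>1$, it is CLS-complete, in the sense that it is CLS-hard and reduces in polynomial time to a problem in CLS.*

**Proof.** On $\Omega$ we have $\mathbf R\succeq\kappa(c)\mathbf S$, and $\lambda_{\min}(\mathbf S)^{-1}$ is at most exponential in a polynomial of the input size. For both upper bounds it thus suffices to make $\|f(W)-W\|_{\mathbf R}$ exponentially small.

For $c\le1$, $V$ is concave on $\Omega$, so the ellipsoid method maximizes it to exponential accuracy in polynomial time [20]. Since $f(W)\in\Omega$, inequality (3) gives the required bound.

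For fixed $c>1$, Lemma 1 with quadratic $P$, $\varepsilon<\varepsilon_0(P)$ and $\tau=\mu\delta$ proves CLS-hardness.

For the converse, we use the following result of [13]. If a polynomial and its gradient are given by arithmetic circuits of logarithmic multiplicative depth, then finding an approximate KKT point on a cube, with the accuracy given in binary, is in CLS. Apply it to $V$ with $\kappa$ replaced by a Taylor polynomial of polynomial degree. This yields $W\in\Omega$ at which $\nabla V(W)^T(W'-W)$ has an exponentially small upper bound for all $W'\in\Omega$. For $W'=f(W)$, this quantity equals $\|f(W)-W\|_{\mathbf R}^2/h^2$. □

Finding the particular fixed point that the algorithm selects is harder still. The next proof uses two alternating registers, a device familiar from discrete local search [21].

**Theorem 5.** *Fix $c>1$. For data satisfying the promise of $\mathrm{MEE}(c)$ with $\beta=1$, and a given $W_0\in\Omega$, computing $\lim_kW_k$ to within $1/4$ in each coordinate is PSPACE-hard. There are also such data, with $N$ polynomial in $m$, for which $\sum_k\|W_{k+1}-W_k\|_\infty$ grows exponentially in $m$.*

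**Proof.** Given a Boolean circuit $C:\{0,1\}^n\to\{0,1\}^n$ and a word $Y$, computing the first bit of the $2^n$-th iterate of $C$ at $Y$ is PSPACE-hard. To see this, let $C$ be the step map of a polynomial-space machine whose halting configurations are fixed.

*Step 1: a program.* The memory consists of $Y$, scratch bits, and two $(n+1)$-bit counters $A$ and $A'$, both initially 0. The program is a loop of $2\ell\ge4$ instructions, numbered $t=0,\dots,2\ell-1$. Instruction $t$ sets one memory bit to a function of at most two other bits.

The first half computes $C(Y)$ into scratch and sets $A'=A+1$, without writing $A$. The second half copies the result into $Y$ and copies $A'$ into $A$, without writing $A'$. The last instruction writes the top bit $A_{\rm top}$ of $A$. Instructions $0$ and $\ell$ write only a dummy bit. The program stops when $A_{\rm top}=1$, after $2^n$ rounds.

Store $t$ in $\ell$ clock bits, which run cyclically through

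$$0^\ell,\ 10^{\ell-1},\ \dots,\ 1^\ell,\ 01^{\ell-1},\ \dots,\ 0^{\ell-1}1.$$

Each of these words is distinguished from the others by two of its bits. Let $\chi_t$ be the corresponding indicator. Let $o_t$ indicate that the target bit of instruction $t$ has its required value. In phase $t$, the run flips that bit if $o_t=0$, and otherwise advances the clock. The run is thus a path $v^0,\dots,v^T$ along the edges of a cube $[0,1]^m$, with $T\ge2^n$.

*Step 2: a polynomial.* Let $\vartheta_t=2\ell A+t$ for $t<\ell$, and $\vartheta_t=2\ell(A'-1)+t$ for $t\ge\ell$. Put

$$\Phi=\sum_t\chi_t\,(2\vartheta_t+o_t).$$

We give each bit a *permission* $\pi_a$. For a memory bit, $\pi_a=\sum\chi_t$, summed over the instructions that write it. For a clock bit, $\pi_a=(1-A_{\rm top})\sum(\chi_t+\chi_{t+1})o_t$, summed over the two transitions $t\to t+1$ (mod $2\ell$) that flip it. Extend these functions multilinearly. Their degrees are at most 6.

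At the vertices of the run, every $\pi_a$ is 0 or 1. Each flip of the run is permitted at both of its endpoints and raises $\Phi$ by at least 1. Indeed, a memory flip raises $o_t$ and leaves $\vartheta_t$ unchanged, while a clock advance raises $\vartheta$ by exactly 1.

The only other permitted flips spoil a correct target bit or turn the clock back. The former changes $\Phi$ by $-1$. The latter changes it by $-2+1-o_t\le-1$, where we use that instructions $0$ and $\ell$ leave the counters unchanged.

Take $B_0\ge1+\max|\partial_a\Phi|$, and define

$$P_1=\Phi-B_0\sum_ax_a(1-x_a)(1-\pi_a).$$

Along each edge of the run, the derivative of $P_1$ in the direction of travel is at least 1. At each vertex of the run, its inward derivative in every coordinate except the next one flipped is at most $-1$.

Let $B\ge1$ bound all second partial derivatives of $P_1$ on the cube. Set

$$\eta=\frac1{4Bm},\qquad K=\frac{2B}\eta,\qquad P=P_1-K\sum_{a<b}x_a(1-x_a)x_b(1-x_b).$$

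The degree of $P$ is at most 8. Apply Lemma 1 with $\varepsilon=1/(2m(B+K))$. Choose $\delta$ so small that, in addition, one iteration changes each coordinate of $x=\varphi(W)$ by at most $\eta/2$. Start from $\varphi(W_0)=v^0$.

*Step 3: the orbit follows the run.* Fix $j<T$, let $i$ be the coordinate flipped after $v^j$, and write $s_a=|x_a-v_a^j|$. Consider the compact tube

$$Z_j=\{s_i\le1-\eta,\ \ s_a\le\eta\text{ for all }a\ne i\}.$$

On $Z_j$, for $a\ne i$,

$$\frac{\partial P}{\partial s_a}\le-1+Bs_i+Bm\eta-\frac K2s_i(1-s_i)\le-\frac34.\tag{9}$$

No such coordinate can pass $\eta$ in one step. If $s_a\le\eta/2$, the step is too short. If $\eta/2\le s_a\le\eta$, then $\varphi'(w_a)\ge s_a$ and $3\eta/8>\varepsilon^2+\delta$, so (7) and (9) show that $s_a$ decreases.

The tube contains no fixed point. At such a point, Lemma 1 and (9) would give $s_a\le\varepsilon$ for all $a\ne i$. Then $\partial P/\partial s_i\ge1-(B+K)m\varepsilon=1/2$, which forces $s_i\ge1-\varepsilon>1-\eta$.

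The orbit must therefore leave $Z_j$. It can do so only with $s_i>1-\eta$, and then it lies in $Z_{j+1}$. Here the last tube $Z_T$ is the set $\|x-v^T\|_\infty\le\eta$, which is invariant by the same estimate.

Since $\eta\le1/4$, every coordinate of $\lim_kW_k$ has absolute value at least $1/3$, and the signs give the final memory. Each passage through a tube adds at least $1/2$ to the length of the orbit. Taking $C$ to be the identity gives $m=O(n)$ and length at least $2^{n-1}$. □

In these constructions the errors vary very little across the ball, and fixed points outside the ball are ignored. A different construction removes both features, at the price of a larger error range.

In a *one-way layout*, the samples form groups $0,\dots,m$. The input is zero in group 0 and is the $a$-th unit vector in group $a$. We put $w_0=0$ for the shift of group 0.

**Lemma 2.** *Fix $\Lambda\ge1$. Let $G(W)=\sum_{0\le a<b\le m}F_{ab}(w_a-w_b)$, where the $F_{ab}$ are rational polynomials given by their full coefficient lists. Suppose that*

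$$\operatorname{sign}(w_a)\,\partial_aG(W)\le-1\quad\text{whenever }|w_a|=\|W\|_\infty\ge\Lambda.\tag{10}$$

*Given a rational $\delta>0$, one can construct in polynomial time a one-way layout with $h=1$ such that every fixed point in $\mathbb R^m$ satisfies $\|W\|_\infty<\Lambda$ and $\|\nabla G(W)\|_\infty\le\delta$.*

**Proof.** Let $T\ge4(m+1)^2+4\Lambda$ be an integer and $\zeta=2^{-T}$. The symbol $O^*$ hides factors $(2T)^p$, where $p$ is polynomial in the input size and independent of $T$. A polynomially large $T$ therefore makes $O^*(\zeta)$ as small as we need.

*Step 1: the data.* Let $L_a=T^4+aT$. The responses of group $a$ start as the comb $\Gamma_a=T^{-1}\mathbb Z\cap[-L_a,L_a]$. Assign to the pairs $a<b$ distinct multiples $x_{ab}$ of $T^3$ in $[0,T^4/4]$. Choose rational polynomials $g_{ab}$ with

$$-\int g_{ab}(s)\,\kappa''(s-t)\,ds=\sqrt{2\pi}\,F_{ab}(t),$$

which is a triangular linear system for their coefficients.

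For each pair $a<b$, move the response $x_{ab}$ of group $b$ by $\zeta$. In group $a$, move each response $x_{ab}+s$ with $|s|\le T^2$ by $\zeta g_{ab}(s)/T$.

Up to a constant, $V=\sum_{a<b}I_{ab}(w_a-w_b)$, where $I_{ab}$ sums the kernel over pairs from groups $a$ and $b$. Let $C_{ab}$ be the same sum for the unmoved combs. It is even, and $I_{ab}'=C_{ab}'+O^*(\zeta)$ everywhere.

*Step 2: the combs.* For $a<b$ we claim that

1. $C_{ab}'(t)\le O^*(\zeta^3)$ for all $t\ge0$;
2. $|C_{ab}'(t)|=O^*(\zeta^3)$ for $0\le t\le T/2$;
3. $C_{ab}'(t)\le-1/4$ for $L_b-L_a\le t\le L_a+L_b+1$.

Write $C_{ab}'(t)=\sum_{s\in\Gamma_a}U(t+s)$, where $U(x)=\sum_{s'\in\Gamma_b}\kappa'(x-s')$. For $t\ge0$, all arguments satisfy $x\ge-L_b+T$. By Poisson summation, the sum of $\kappa'(x-s')$ over the whole lattice $T^{-1}\mathbb Z$ is $O^*(e^{-T^2})$. The lattice points to the left of $\Gamma_b$ are at distance at least $T$ from $x$. Hence

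$$U(x)=-\sum_{s'>L_b}\kappa'(x-s')+O^*(\zeta^3).$$

For $x\le L_b$, the terms $\kappa'(x-s')$ in this sum are positive, and their total is $O^*(\zeta^3)$ if $x\le L_b-T/2$. For $x\ge L_b$, every term in the definition of $U$ is nonpositive. This proves claims 1 and 2.

In claim 3, some $x=t+s$ lies in $[L_b,L_b+1]$. Then some $x-s'$ lies in $[1,2]$, where $\kappa'\le-2e^{-2}<-1/4$, and the claim follows.

*Step 3: the moved responses.* Regard each group as its comb plus a correction that adds the moved responses and subtracts their old positions. Let $|t|\le mT$. The terms pairing a correction with a comb have derivative $O^*(\zeta^3)$, again by Poisson summation. The same holds for two corrections at different sites, which are far apart.

The only site shared by groups $a$ and $b$ is $x_{ab}$. It contributes a sum of mixed second differences, equal to

$$-\frac{\zeta^2}T\sum_{|s|\le T^2}g_{ab}(s)\,\kappa''(s-t)+O^*(\zeta^3).$$

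The same error bound holds after differentiation in $t$. Poisson summation replaces the sum by the integral, so

$$I_{ab}'(t)=C_{ab}'(t)+\sqrt{2\pi}\,\zeta^2F_{ab}'(t)+O^*(\zeta^3),\qquad|t|\le mT.\tag{11}$$

*Step 4: the fixed points.* Let $\nabla V(W)=0$. A common shift of $w_0,\dots,w_m$ leaves $V$ unchanged, so its derivative under a shift of any subset of the groups is zero.

Suppose that some $|w_a-w_b|$ lies in the interval of claim 3. Shift all groups $j$ with $w_j\ge\max\{w_a,w_b\}$. By claims 1 and 3, the derivative is at most $-1/4+O^*(\zeta)<0$, a contradiction.

Thus every pair of groups is either *near*, with $|w_a-w_b|<mT$, or *far*, with $|w_a-w_b|>L_a+L_b+1$. Nearness is an equivalence relation. If it had two or more classes, all errors in the class with the largest weights would lie strictly below all other errors. Shifting that class would then give a strictly negative derivative. So all pairs are near, and (11) applies.

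If $|w_a|=\|W\|_\infty\ge\Lambda$, then (10), (11) and claim 1 give

$$\operatorname{sign}(w_a)\,\partial_aV\le-\sqrt{2\pi}\,\zeta^2+O^*(\zeta^3)<0.$$

Hence $\|W\|_\infty<\Lambda$. Claim 2 and (11) now give $\nabla G(W)=O^*(\zeta)$. □

**Theorem 6.** *Fix an integer $K\ge1$. Even for one-way layouts, it is CLS-hard to find a vector within $l_\infty$-distance $K\sigma$ of any fixed point of $f$ in $\mathbb R^m$.*

**Proof.** Let $P(x)=\frac12x^T\mathbf Qx+b^Tx$ on $[0,1]^n$, with $\mathbf Q$ symmetric. Scale $P$ so that $\|\mathbf Q\|_2\le1/2$, and let $\varepsilon<\min\{1,\varepsilon_0(P)\}$.

Let $\psi$ be the polynomial with $\psi(-1)=0$, $\psi(1)=1$ and $\psi'(z)$ proportional to $(1-z^2)^q$. Since $\psi(-0.4)\le(q+1)0.84^q$, a polynomially large $q$ gives

$$\psi(-0.4)=1-\psi(0.4)\le\varepsilon.$$

Let $\Psi'=\psi$ and $\tau=\varepsilon\psi'(0.6)/2$. For $z,y\in\mathbb R^n$ and a small rational $\nu>0$, put

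$$G_0=-\frac{y^T(\mathbf I+\mathbf Q)^{-1}y}{2\nu^2}+\sum_a\Big[\frac{\Psi(z_a)-\Psi(z_a-y_a)}\nu+b_a\psi(z_a)-\frac{\psi(z_a)^2}2-\frac{\tau z_a^2}2\Big].$$

The auxiliary vector $y$ linearizes the quadratic form, as in the Hubbard–Stratonovich transformation. Since $2y_ay_j=y_a^2+y_j^2-(y_a-y_j)^2$, the function $G_0$ is a sum of polynomials, each in one variable or in one difference of variables.

Let $E(t)=(4t/3)^{2p}$ and $G_1=G_0-\sum_a[E(z_a)+E(y_a)]$. Once $\nu$ is chosen, take $p$ so that:

- $2p$ exceeds the degree of $G_0$;
- $(4/3)^{2p}$ exceeds 1 plus the absolute coefficient sum of each partial derivative of $G_0$;
- $|E'|\le\tau$ on $[-0.6,0.6]$.

A polynomially large $p$ suffices, and $G_1$ then satisfies (10) with radius 1. Apply Lemma 2 to $\Lambda G_1(W/\Lambda)$, with $\Lambda=10K$ and $\delta=\tau/10$. Every fixed point has the form $W=\Lambda(z,y)$, where $\|(z,y)\|_\infty<1$ and $\|\nabla G_1\|_\infty\le\tau/10$.

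In the following estimates, the constants have polynomial bit length and are independent of $\nu$ and $p$. Take the inner product of $\nabla_yG_1$ with $y$. Since $y_aE'(y_a)\ge0$ and $(\mathbf I+\mathbf Q)^{-1}\succeq\frac23\mathbf I$, we get $y=O(\nu)$. With $x=\psi(z)$, the bound on $\nabla_yG_1$ then gives

$$y/\nu=(\mathbf I+\mathbf Q)x+O(\nu).$$

Substitute this into $\nabla_zG_1$. For a small enough $\nu$ of polynomial bit length,

$$\big|\psi'(z_a)\,\partial_aP(x)-\tau z_a-E'(z_a)\big|\le\tau/10+O(\nu)\le\tau/5.\tag{12}$$

If $|z_a|\le0.6$, then (12) gives $|\partial_aP|\le2\tau/\psi'(0.6)=\varepsilon$, so coordinate $a$ is free. If $z_a\ge0.4$, then $\partial_aP>0$ and $x_a\ge1-\varepsilon$, so it is high. Similarly, it is low if $z_a\le-0.4$.

Here $\sigma=1/\sqrt2$, so a vector within $K\sigma$ of $W$ determines $z$ to within $0.1$. Comparing the estimate with $\pm0.5$ gives a valid type for every coordinate. Linear programming then gives an exact KKT point of $P$. □

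## 5. Illustrative Example

The threshold can already be seen with a scalar weight. Take $h=1$, $M$ copies of the sample $(X,d)=(0,0)$, and the two samples $(1,b)$ and $(-1,b)$, where $b>0$. Then

$$f(W)=\frac{b\sinh(bW)}{\cosh(bW)+\frac2Me^{(b^2-3W^2)/2}},\qquad f'(0)=\frac{b^2}{1+\frac2Me^{b^2/2}},$$

and $|f(W)|\le b\tanh(b|W|)$. Table 1 evaluates $f'(0)$.

**Table 1.** Derivative of the iteration at the fixed point $W=0$, for $M=100$.

| $b$ | 0.5 | 0.9 | 1.0 | 1.1 |
|---|---|---|---|---|
| $f'(0)$ | 0.244 | 0.786 | 0.968 | 1.167 |

For $b<1$, a short symmetric interval about 0 is mapped into itself and has $\rho<1$, so Theorem 1 applies.

For $b>1$, let $\beta$ be the positive solution of $\beta=b\tanh(b\beta)$. The interval $[-\beta,\beta]$ is mapped into itself, and $\rho=b+\beta$ tends to 1 as $b\downarrow1$. For large $M$ we have $f'(0)>1$, so this interval contains at least three fixed points. The constant in Theorem 1 therefore cannot be improved.

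When $f'(0)=1$, the convex and concave contributions to $V$ cancel at second order. The block in Theorem 3 carries this cancellation to any fixed order, after which small changes of the inputs prescribe the performance surface.

## 6. Conclusion

On a self-mapped ball, the worst-case complexity of the MEE fixed-point problem changes exactly at $\sigma=\Delta/\sqrt2$. Above this bandwidth, the algorithm converges at a linear rate that is independent of the dimension and of the conditioning of the inputs. At any fixed fraction of it, finding a fixed point is CLS-complete and predicting the algorithm's limit is PSPACE-hard. The condition of [6] can be improved, but unless P = NP, no efficiently computable bandwidth comes within an exponential factor of the critical one on all data.

The hard instances are finely tuned, so these results are compatible with fast convergence on typical data. Whether random noise in the responses restores polynomial running time for every input matrix remains open.
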